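# On a Short Proof of Minimax Optimality for Source Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang, Mclaughlin and Su (2026) states that a subspace shared by many regression sources can be learned at the minimax rate from an *admissible* subpopulation alone. Its proof imports an upper bound that rests on Wedin's theorem and a truncated matrix Bernstein inequality, and that holds only up to logarithmic factors. We give a short, self-contained proof. The upper bound follows from one elementary lemma on singular vectors, one scalar moment computation, and a net. It has no logarithmic loss and holds for every spanning subpopulation, however ill-conditioned. The matching lower bound is also proved directly. We further show that the companion theorem on the existence of admissible subpopulations is false as stated, and we prove the column selection theorem behind it by maximizing a determinant.

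## 1. Introduction

When many regression sources share a low-dimensional feature space, their data can be pooled to learn that space. The accuracy depends on how well the sources cover its least represented direction. For $N$ samples in dimension $d$, the benchmark is $\sqrt{d/(N\lambda_k)}$, where $\lambda_1\ge\dots\ge\lambda_k$ are the eigenvalues of the source diversity matrix. The leading term in the upper bound of Niu et al. (2024) exceeds this benchmark by a factor $\sqrt{\lambda_1/\lambda_k}$.

Wang et al. (2026) remove this factor by screening. Their main theorem, titled *Statistical minimax optimality*, says that a sufficiently large and well-conditioned subpopulation attains the benchmark. The deduction is brief because both the upper and the lower bound are quoted from Niu et al. A simplification therefore has to replace the proofs of those bounds.

*Question: Can the minimax theorem be proved from first principles, without matrix concentration or singular subspace perturbation theorems?*

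**Contributions.** We answer this question affirmatively.

- We prove the minimax theorem (Theorem 1) at the stated rate, with no hidden logarithms. Beyond basic linear algebra and probability, the only outside facts used are the standard net bound for the sphere and Pinsker's inequality.
- The same argument bounds the error for every spanning subpopulation, with no dependence on its condition number (Theorem 2). It needs only two samples per source and allows unknown, source-specific covariances.
- We give a counterexample to the existence theorem of Wang et al. (Proposition 4). The rate that theorem was meant to secure still holds, by Theorem 2.
- We give a short proof of the two-sided Bourgain–Tzafriri theorem used in their construction (Theorem 5), without random sampling or Grothendieck factorization.

## 2. Related Work

**Shared Subspace Estimation.** Moment-based spectral estimators were analyzed by Tripuraneni et al. (2021) and Duchi et al. (2022). The estimator used here is the split-averaging estimator of Niu et al. (2024), with one added truncation step. Their analysis bounds each fluctuation term by a truncated matrix Bernstein inequality and then applies Wedin's theorem. Their lower bound uses a packing of the sphere. We reprove it with the hypercube method of Assouad (1983).

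**Bounds Without the Condition Number.** Cai and Zhang (2018) showed that one-sided perturbation bounds yield matrix denoising rates governed by the smallest signal singular value alone. Our Lemma 1 is in that spirit. Zhou and Chen (2023) treat ill-conditioning in heteroskedastic PCA.

The closest recent work is Cai, Chakraborty and Kpotufe (2026), who first removed the factor $\sqrt{\lambda_1/\lambda_k}$ in multitask regression. They use a general multitask lemma built on the Cai–Zhang inequality. Their sharp linear result uses whitened least squares and requires $n\gtrsim d$ samples per source. Their first-moment result for regression assumes Gaussian covariates, truncates individual responses, and loses logarithmic factors. Neither covers the full range of Theorem 1. Truncation is a standard device (see also Fan et al., 2021). Here it is applied to the total response energy of half a sample.

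**Column Selection.** Theorem 5 goes back to Bourgain and Tzafriri (1987) and to Kashin and Tzafriri; see Tropp (2009), whose proof Wang et al. follow. Spielman and Srivastava (2012) gave an elementary proof of the lower singular value estimate. Youssef (2014) obtained both estimates by adapting the moving barriers of Batson et al. (2009). We also use two resolvents, but with fixed barriers and no weights or iteration. Choosing columns by maximizing a determinant is classical (Gu and Eisenstat, 1996; see also Nikolov, 2015). We do not know of an earlier use of the particular functional in Appendix F.

## 3. Problem Setup

There are $M$ sources, each holding $n\ge2$ samples, and $N=Mn$. Source $i$ observes

$$y_{ij}=x_{ij}^\top\theta_i^\star+\xi_{ij},\qquad \Gamma_i\theta_i^\star=B^\star\alpha_i^\star,\qquad j\in[n].$$

Here $\Gamma_i=\mathbb E[x_{ij}x_{ij}^\top]$ is unknown, $B^\star\in\mathbb R^{d\times k}$ has orthonormal columns, and $\alpha_i^\star\in\mathbb R^k$ is the unknown *local head*.

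Write $A=[\alpha_1^\star,\dots,\alpha_M^\star]$, and let $A_{\mathcal S}$ consist of the columns indexed by $\mathcal S\subseteq[M]$. The eigenvalues of $AA^\top/M$ are $\lambda_1\ge\dots\ge\lambda_k>0$. We call $A$ *standardized* if its columns are unit vectors. For positive semidefinite matrices, $\kappa=\lambda_{\max}/\lambda_{\min}$. All matrix norms are spectral norms.

**Definition 1 (Principal angle distance).** For $B,B^\star\in\mathbb R^{d\times k}$ with orthonormal columns,

$$\|\sin\Theta(B,B^\star)\|=\|BB^\top-B^\star B^{\star\top}\|=\|(I-B^\star B^{\star\top})B\|.$$

We use only the following consequence of the standard sub-Gaussian assumptions, which are recalled in Appendix A.

**Assumption 1.** The pairs $(x_{ij},y_{ij})$ are independent, and $\mathbb E[y_{ij}x_{ij}]=B^\star\alpha_i^\star$. For a constant $K\ge1$ and every unit vector $u$,

$$\mathbb E\exp(y_{ij}^2/K^2)\le2,\qquad \mathbb E\exp(\langle u,x_{ij}\rangle^2/K^2)\le2.$$

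Table 1 compares the upper bounds for the full population. In it, $r_1=\sqrt{d/(N\lambda_k)}$ and $r_2=\sqrt{Md}/(N\lambda_k)$.

*Table 1: Upper bounds on the principal angle distance. The notation $\widetilde O$ hides logarithms.*

| Reference | Bound | Main restrictions |
|---|---|---|
| Niu et al. (2024) | $\widetilde O(\sqrt{\lambda_1/\lambda_k}\,r_1+r_2)$ | sub-Gaussian, $n\ge2$ |
| Cai et al. (2026), least squares | $O(r_1+r_2)$ | $n\gtrsim d$; estimates $\operatorname{span}\{\theta_i^\star\}$ |
| Cai et al. (2026), first moment | $\widetilde O(r_1+r_2)$ | Gaussian covariates |
| Theorem 2 | $O(r_1+r_2)$ | sub-Gaussian, $n\ge2$ |

## 4. Main Results

Section 4.1 defines the estimator and explains the two ideas of the proof. Section 4.2 states the minimax theorem and the bounds behind it. Section 4.3 concerns the existence of admissible subpopulations.

### 4.1 The Estimator and the Idea of the Proof

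Fix a subpopulation $\mathcal S$ and set

$$m=|\mathcal S|,\qquad L=\lambda_{\min}(A_{\mathcal S}A_{\mathcal S}^\top),\qquad h=\lfloor n/2\rfloor,\qquad \tau=\max\{1,\sqrt{m/d}\}.$$

Each source $i\in\mathcal S$ computes

$$\bar z_i=\Big(\frac1h\sum_{j=1}^h y_{ij}x_{ij}\Big)\,\mathbf 1\Big\{\sum_{j=1}^h y_{ij}^2\le3K^2\tau h\Big\},\tag{1}$$

and computes $\tilde z_i$ in the same way from samples $h+1,\dots,2h$. The estimator $\widehat B_{\mathcal S}$ consists of the top $k$ left singular vectors of $Y=\sum_{i\in\mathcal S}\bar z_i\tilde z_i^\top$. It requires no knowledge of the heads or of $L$, and any valid constant $K$ may be used.

With $G=B^\star A_{\mathcal S}$, we can write $Y=(G+E)(G+F)^\top$, where $E$ and $F$ collect the errors of the two halves.

The first idea is to compare noise with signal one vector at a time. Wedin's theorem divides $\|EG^\top\|$ by $L$, which brings in the condition number. However, $EG^\top q$ can be large only if $G^\top q$ is large, and then $Yq$ is large as well.

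The second idea is the indicator in (1). By Cauchy–Schwarz, it makes every one-dimensional projection of $\bar z_i$ sub-Gaussian. A net can then replace matrix concentration.

### 4.2 On the Minimax Optimality of Source Screening

**Definition 2 (Admissible subpopulation; Wang et al., 2026).** For standardized $A$ of rank $k$, a set $\mathcal S$ is *admissible* if

$$\kappa(A_{\mathcal S}A_{\mathcal S}^\top)=\Theta(1)\qquad\text{and}\qquad|\mathcal S|=\Theta\big(k\lambda_{\min}(AA^\top)\big).$$

**Theorem 1 (Statistical minimax optimality; Wang et al., 2026).** *Let Assumption 1 hold, let $\mathcal S$ be admissible, and suppose $\lambda_k\ge1/n$. Then*

$$\|\sin\Theta(\widehat B_{\mathcal S},B^\star)\|=O\Big(\sqrt{\frac d{N\lambda_k}}\wedge1\Big),$$

*both in expectation and with probability at least $1-3e^{-d}$. If $d\ge(1+c)k$ for a constant $c>0$, this rate is minimax optimal, even among estimators that use all $M$ sources.*

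The condition on $d$ is the one under which Wang et al. state the lower bound. Theorem 1 follows from the next two results, proved in Appendices C and D.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold, and let $\mathcal S$ be any subpopulation with $L>0$. Put*

$$\varepsilon_{\mathcal S}=\sqrt{\frac d{nL}}+\frac{\sqrt{md}}{nL}.$$

*There is a constant $C$, depending only on $K$, such that for all $s\ge1$,*

$$\mathbb E\|\sin\Theta(\widehat B_{\mathcal S},B^\star)\|\le C\varepsilon_{\mathcal S},\qquad \mathbb P\big(\|\sin\Theta(\widehat B_{\mathcal S},B^\star)\|>Cs\,\varepsilon_{\mathcal S}\big)\le3e^{-sd}.$$

**Theorem 3 (Lower bound; cf. Niu et al., 2024).** *Fix any $A$ of rank $k<d$, and let $x_{ij}\sim N(0,I_d)$ and $\xi_{ij}\sim N(0,1)$ be independent. Every estimator $\widehat B$, even one that knows $A$, satisfies*

$$\sup_{B^\star}\mathbb E\|\sin\Theta(\widehat B,B^\star)\|\ge\frac15\Big(\sqrt{\frac{d-k}{N\lambda_k}}\wedge1\Big).$$

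*Proof of Theorem 1.* The heads are unit vectors, so

$$m=\operatorname{tr}(A_{\mathcal S}A_{\mathcal S}^\top)\le kL\,\kappa(A_{\mathcal S}A_{\mathcal S}^\top).$$

Admissibility therefore gives $L\gtrsim m/k\gtrsim M\lambda_k$, that is, $nL\gtrsim N\lambda_k$. Since $\lambda_k\ge1/n$, we also have $m\le M\le N\lambda_k$. Hence $\varepsilon_{\mathcal S}\lesssim\sqrt{d/(N\lambda_k)}$. Now apply Theorems 2 and 3, noting that the distance never exceeds 1. ∎

Admissibility enters only through the inequality $L\gtrsim\lambda_{\min}(AA^\top)$. Any subpopulation with this property is rate-optimal when $\lambda_k\ge1/n$, and $\mathcal S=[M]$ is one of them. In this regime, screening can save computation or improve constants, but it is not needed for the optimal rate.

### 4.3 On the Existence of Admissible Subpopulations

Wang et al. also state an existence theorem. It asserts that if $A$ is standardized, $\|A\|^2\lesssim M/k$, and $M$ is large, then some $\mathcal S$ of size $\Omega(k\lambda_{\min}(AA^\top))$ has $\kappa(A_{\mathcal S}A_{\mathcal S}^\top)=\Theta(1)$. This assertion is false.

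**Proposition 4.** *Let $k\ge2$, let $M=kr$ for a positive integer $r$, and let $0<\delta\le1/2$. There is a standardized $A\in\mathbb R^{k\times M}$ with $\|A\|^2\le2M/k$ and $\lambda_{\min}(AA^\top)=2r\delta^2$ such that every nonempty $\mathcal S$ satisfies*

$$\kappa(A_{\mathcal S}A_{\mathcal S}^\top)\ge\frac1{k\delta^2}.$$

Taking $r\to\infty$ and $\delta=r^{-1/2}$ gives a counterexample with $\lambda_{\min}(AA^\top)=2$. No admissible set exists for these matrices, so the guarantee for the genie-aided search of Wang et al. fails as well.

The gap in their argument is a switch between two matrices. The selected blocks have well-conditioned Gram matrices $A_{\mathcal S}^\top A_{\mathcal S}$. They have fewer than $k$ columns, however, so the matrices $A_{\mathcal S}A_{\mathcal S}^\top$ that are summed are singular. The statement about Gram matrices is correct, and Appendix F gives a short proof.

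**Theorem 5 (Bourgain–Tzafriri, two-sided form).** *For every standardized $A\in\mathbb R^{k\times M}$ and every $\rho\in(0,1)$, there is a set $\mathcal S$ with*

$$\|A_{\mathcal S}^\top A_{\mathcal S}-I\|<\rho\qquad\text{and}\qquad|\mathcal S|\ge\frac{\rho^2}{13}\cdot\frac M{\|A\|^2}.$$

The ratio $M/\|A\|^2$ is the stable rank of $A$, and it need not be large. With $\rho=1/2$ and $\|A\|^2\lesssim M/k$, we obtain $\Omega(k)$ columns with $\kappa(A_{\mathcal S}^\top A_{\mathcal S})\le3$.

Thus the existence theorem holds under two qualifications: $\lambda_{\min}(AA^\top)=O(1)$, and the condition number is taken over nonzero eigenvalues only. Appendix E shows that neither can be dropped. The resulting set need not span $\mathbb R^k$, so it need not be admissible.

## 5. Extension to Nonlinear Models

Assumption 1 does not require a linear response. Suppose that $x_{ij}\sim N(0,I_d)$ and $\mathbb E[y_{ij}\mid x_{ij}]=f_i(B^{\star\top}x_{ij})$, where $f_i$ is $O(1)$-Lipschitz and the errors are sub-Gaussian with constant variance proxy. The component of $x_{ij}$ orthogonal to $B^\star$ is centered and independent of $B^{\star\top}x_{ij}$. Hence

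$$\mathbb E[y_{ij}x_{ij}]=B^\star\alpha_i^\star,\qquad \alpha_i^\star:=\mathbb E_{U\sim N(0,I_k)}[f_i(U)U].$$

By Gaussian concentration, an $\ell$-Lipschitz function of $U$, once centered, is sub-Gaussian with variance proxy $\ell^2$. So Assumption 1 holds whenever $\mathbb Ey_{ij}=O(1)$, and Theorem 2 applies unchanged. For arbitrary means and $n\ge4$, apply it to the differences $((x-x')/\sqrt2,(y-y')/\sqrt2)$ of disjoint pairs of samples within each source.

## 6. Conclusion

The minimax theorem for source screening has an elementary proof that loses no logarithms. The proof uses only the size of the selected population and the smallest eigenvalue of its head matrix $A_{\mathcal S}A_{\mathcal S}^\top$. Consequently, the optimal rate remains attainable when no admissible subpopulation exists.

# Appendices

## A. Standard Assumptions

In Wang et al. (2026), the covariates and noises are independent, centered and sub-Gaussian, with variance proxies $\gamma^2$ and $\sigma^2$ of constant order. The covariances $\Gamma_i$ are well-conditioned, and $\|\alpha_i^\star\|=O(1)$. As usual, this is understood to place the eigenvalues of $\Gamma_i$ at constant order.

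It follows that $\|\theta_i^\star\|=O(1)$, so $y_{ij}$ has variance proxy $\gamma^2\|\theta_i^\star\|^2+\sigma^2=O(1)$. A centered variable $X$ with variance proxy $v$ satisfies $\mathbb Ee^{X^2/(4v)}\le\sqrt2$. Also, $\mathbb E[y_{ij}x_{ij}]=\Gamma_i\theta_i^\star=B^\star\alpha_i^\star$. Hence Assumption 1 holds.

The scale of $\Gamma_i$ and the condition $n\ge2$ are implicit in the original theorem, whose estimator also splits each sample in two. The theorem fails without either one.

- Let each covariate be standard Gaussian with probability $\delta$ and zero otherwise. Then $\gamma=1$ and $\Gamma_i=\delta I$. If $\delta\ll1/N$, all covariates vanish with high probability.
- Let $n=k=1$, let the covariates be uniform on $\{\pm1\}^d$, and let the heads be independent random signs. The data then have the same law for every $B^\star\in\{e_1,\dots,e_d\}$.

## B. Auxiliary Lemmas

**Lemma 1.** *Let $G\in\mathbb R^{d\times m}$ have rank $k$ and $\sigma_k(G)^2=L$. Let $B^\star$ and $V$ be orthonormal bases of its column and row spaces. Let $\widehat B$ consist of the top $k$ left singular vectors of $Y=(G+E)(G+F)^\top$. Then*

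$$\|\sin\Theta(\widehat B,B^\star)\|\le6\eta,\qquad \eta:=\max\Big\{\frac{\|EV\|}{\sqrt L},\frac{\|FV\|}{\sqrt L},\frac{\|EF^\top\|}{L}\Big\}.$$

*Proof.* Scale so that $L=1$. We may assume $\eta\le1/6$. For a unit vector $q$, put $g=\|G^\top q\|$. Since $G=GVV^\top$,

$$Yq=G\big(G^\top q+VV^\top F^\top q\big)+r,\qquad r=EVV^\top G^\top q+EF^\top q.$$

The vector in parentheses lies in the row space of $G$, where $G$ does not decrease norms. So the first term has norm at least $g-\eta$, while $\|r\|\le\eta(g+1)$. Therefore

$$\|Yq\|\ge(1-\eta)g-2\eta\ge\tfrac56g-\tfrac13.\tag{2}$$

Every unit $q$ in the column space of $G$ has $g\ge1$. Thus (2) gives $\sigma_k(Y)\ge1/2$.

Now let $q$ be a unit vector in the span of the top $k$ right singular vectors of $Y$. Then $\|Yq\|\ge1/2$, and (2) gives

$$g+1\le\tfrac65\|Yq\|+\tfrac75\le4\|Yq\|.$$

The distance from $Yq$ to the column space of $G$ is therefore at most $\|r\|\le4\eta\|Yq\|$. Every vector in the span of $\widehat B$ is a multiple of such a $Yq$, which proves the claim. ∎

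**Lemma 2.** *Let Assumption 1 hold with $K=1$, and let $\tau\ge1$ in (1). For unit vectors $u,v$, put*

$$\zeta=\sqrt h\,\langle u,\bar z_i-B^\star\alpha_i^\star\rangle,\qquad \tilde\zeta=\sqrt h\,\langle v,\tilde z_i-B^\star\alpha_i^\star\rangle.$$

*Then $\|\alpha_i^\star\|\le1$, and:*

*(a) $\mathbb Ee^{t\zeta}\le\exp(t^2+\tau^{-2})$ for $|t|\le\sqrt h$, and likewise for $\tilde\zeta$;*

*(b) $\mathbb E\exp\big(\zeta\tilde\zeta/(24\tau)\big)\le\exp(2\tau^{-2})$.*

*Proof.* Drop the index $i$. Let $w_j=y_j\langle u,x_j\rangle$ and $\mu=\mathbb Ew_j=\langle u,B^\star\alpha^\star\rangle$. Since $|w_j|\le(y_j^2+\langle u,x_j\rangle^2)/2$, we have $\mathbb Ee^{|w_j|}\le2$. Hence $|\mu|\le\log2$ for every $u$, and so $\|\alpha^\star\|\le1$.

(a) For $|s|\le1$, the exponential series gives

$$\mathbb Ee^{sw_j}\le1+s\mu+s^2\,\mathbb E(e^{|w_j|}-1)\le e^{s\mu+s^2}.$$

When the indicator in (1) equals one, $\zeta=h^{-1/2}\sum_j(w_j-\mu)$. This event therefore contributes at most $e^{t^2}$ to $\mathbb Ee^{t\zeta}$.

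By Markov's inequality applied to $\exp(\sum_jy_j^2)$, the indicator vanishes with probability at most $2^he^{-3\tau h}$. In that case $\zeta=-\sqrt h\,\mu$, so $e^{t\zeta}\le2^h$. This event contributes at most $4^he^{-3\tau h}\le e^{-\tau}\le\tau^{-2}$. Finally, $e^{t^2}+\tau^{-2}\le\exp(t^2+\tau^{-2})$.

(b) Cauchy–Schwarz and the indicator in (1) give

$$\zeta^2\le2h\mu^2+2h\langle u,\bar z\rangle^2\le h+6\tau\sum_{j\le h}\langle u,x_j\rangle^2.$$

Hence $\mathbb Ee^{\zeta^2/(6\tau)}\le e^{h/6}2^h\le e^h$. Since $t\zeta\le\zeta^2/(6\tau)+\frac32\tau t^2$, we get $\mathbb Ee^{t\zeta}\le e^{3\tau t^2}$ whenever $t^2\ge h$. Together with (a), this gives $\mathbb Ee^{t\zeta}\le e^{1+3\tau t^2}$ for all real $t$.

Set $a=1/(24\tau)$. Averaging the last inequality over $t\sim N(0,2a)$ yields

$$\mathbb Ee^{a\zeta^2}\le e\sqrt2<4.$$

Part (a) at $t=\pm1/\tau$ and Jensen's inequality give $|\mathbb E\zeta|\le2/\tau$. Part (a) at $t=\pm1$ gives $\mathbb E\zeta^4\le24\,\mathbb E\cosh\zeta\le24e^2$. By Cauchy–Schwarz, $\mathbb E[\zeta^2e^{a\zeta^2/2}]\le\sqrt{96}\,e$.

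The same bounds hold for $\tilde\zeta$, which is independent of $\zeta$. Using $e^x\le1+x+x^2e^{|x|}$ and $|\zeta\tilde\zeta|\le(\zeta^2+\tilde\zeta^2)/2$, we conclude that

$$\mathbb Ee^{a\zeta\tilde\zeta}\le1+\frac{4a}{\tau^2}+96e^2a^2\le1+\frac{1+e^2}{6\tau^2}\le\exp(2\tau^{-2}).\qquad∎$$

## C. Proof of Theorem 2

Dividing all covariates and responses by $K$ leaves the estimator unchanged and replaces $L$ by $L/K^4$. We may therefore take $K=1$. We may also assume $d\le hL$, since otherwise $\varepsilon_{\mathcal S}\ge1/\sqrt3$ and the claim is trivial.

Let $G=B^\star A_{\mathcal S}$. Let $E$ and $F$ have columns $\bar z_i-B^\star\alpha_i^\star$ and $\tilde z_i-B^\star\alpha_i^\star$, for $i\in\mathcal S$. The matrix $V=A_{\mathcal S}^\top(A_{\mathcal S}A_{\mathcal S}^\top)^{-1/2}$ is an orthonormal basis of the row space of $G$. Its rows have norm at most $L^{-1/2}$, because $\|\alpha_i^\star\|\le1$.

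We claim that each of the three matrices

$$X\in\Big\{\sqrt{dh}\,EV,\quad\sqrt{dh}\,FV,\quad\frac h{24\tau}EF^\top\Big\}$$

satisfies

$$\mathbb E\exp(u^\top Xv)\le e^{2d}\qquad\text{for all unit vectors }u,v.\tag{3}$$

For the first matrix, $u^\top Xv=\sum_it_i\zeta_i$ with $t_i=\sqrt d\,(Vv)_i$ and $\zeta_i$ as in Lemma 2. Here $\sum_it_i^2=d$ and $|t_i|\le\sqrt{d/L}\le\sqrt h$. By independence and Lemma 2(a), the expectation is at most $\exp(d+m/\tau^2)\le e^{2d}$. The second matrix is handled identically. For the third, $u^\top Xv=\sum_i\zeta_i\tilde\zeta_i/(24\tau)$, and Lemma 2(b) gives the bound $\exp(2m/\tau^2)\le e^{2d}$.

The unit sphere of $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points, and $\|X\|\le2\max u^\top Xv$ when $u$ and $v$ range over such nets (Vershynin, 2018, Sections 4.2 and 4.4). Each $X$ has at most $d$ rows and columns. Summing (3) over the nets gives

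$$\mathbb Ee^{\|X\|/2}\le81^de^{2d}\le e^{7d}.$$

Jensen's and Markov's inequalities now give $\mathbb E\|X\|\le14d$ and $\mathbb P(\|X\|>16sd)\le e^{-sd}$ for $s\ge1$.

Consequently, the quantity $\eta$ of Lemma 1 satisfies

$$\mathbb E\eta\le28\sqrt{\frac d{hL}}+336\,\frac{\tau d}{hL}\lesssim\varepsilon_{\mathcal S}.$$

The last step uses $\tau d=\max\{d,\sqrt{md}\}$, $d\le hL$ and $h\ge n/3$. In the same way, $\eta\lesssim s\,\varepsilon_{\mathcal S}$ with probability at least $1-3e^{-sd}$. Lemma 1 completes the proof. ∎

*Remark (the untruncated estimator).* Inequality (3) holds for any larger $\tau$. If also $\tau\ge h^{-1}\log(2m/\delta)$, then with probability at least $1-\delta$ no indicator in (1) vanishes. Hence the original estimator of Niu et al., which does not use $K$, has error $O\big(\varepsilon_{\mathcal S}+d\log(2m/\delta)/(n^2L)\big)$ with probability at least $1-\delta-3e^{-d}$.

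## D. Proof of Theorem 3

Put $p=d-k$ and $\delta=\frac12\big(\sqrt{p/(N\lambda_k)}\wedge1\big)$. Choose a unit vector $v$ with $\|A^\top v\|^2=M\lambda_k$, and an orthogonal $k\times k$ matrix $Q$ whose last row is $v^\top$. For $\omega\in\{\pm1\}^p$, define

$$b_\omega=\sqrt{1-\delta^2}\,e_k+\frac\delta{\sqrt p}\sum_{\ell=1}^p\omega_\ell e_{k+\ell},\qquad B_\omega=[e_1,\dots,e_{k-1},b_\omega]\,Q.$$

Let $P_\omega$ be the law of the data when $B^\star=B_\omega$. If $\omega$ and $\omega'$ differ only in coordinate $\ell$, then

$$\mathrm{KL}(P_\omega\|P_{\omega'})=\frac n2\sum_{i=1}^M\|(B_\omega-B_{\omega'})\alpha_i^\star\|^2=\frac{2\delta^2N\lambda_k}p\le\frac12.$$

Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Lemma 2.5) gives $\mathrm{TV}(P_\omega,P_{\omega'})\le1/2$.

The $(k+\ell,k)$ entry of $B_\omega B_\omega^\top$ equals $a\omega_\ell$, where $a=\delta\sqrt{(1-\delta^2)/p}$. Let $T_\ell$ be the same entry of $\widehat B\widehat B^\top$. Since $|T_\ell-a|+|T_\ell+a|\ge2a$,

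$$\mathbb E_\omega|T_\ell-a\omega_\ell|+\mathbb E_{\omega'}|T_\ell-a\omega'_\ell|\ge2a\big(1-\mathrm{TV}(P_\omega,P_{\omega'})\big)\ge a.$$

For uniformly random $\omega$, each of these $p$ entries thus has expected error at least $a/2$. They all lie in one column, so

$$\mathbb E\|\widehat B\widehat B^\top-B_\omega B_\omega^\top\|\ge\frac1{\sqrt p}\sum_{\ell=1}^p\mathbb E|T_\ell-a\omega_\ell|\ge\frac{\delta\sqrt{1-\delta^2}}2\ge\frac{2\delta}5.\qquad∎$$

## E. Proof of Proposition 4

Let $A$ contain $r$ copies of each of the $k$ unit vectors

$$e_1,\ \dots,\ e_{k-2},\qquad\sqrt{1-\delta^2}\,e_{k-1}+\delta e_k,\qquad\sqrt{1-\delta^2}\,e_{k-1}-\delta e_k.$$

Then $AA^\top=r\operatorname{diag}(1,\dots,1,2-2\delta^2,2\delta^2)$, which gives the claims on $\|A\|$ and $\lambda_{\min}(AA^\top)$. For nonempty $\mathcal S$, the matrix $A_{\mathcal S}A_{\mathcal S}^\top$ has trace $|\mathcal S|$, so its largest eigenvalue is at least $|\mathcal S|/k$. Its last diagonal entry, and hence its smallest eigenvalue, is at most $\delta^2|\mathcal S|$. ∎

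The choice $\delta=r^{-1/2}$ shows that assuming $\lambda_{\min}(AA^\top)=O(1)$ does not by itself repair the existence theorem. Ignoring zero eigenvalues does not repair it either. To see this, take $\delta=r^{-1/4}$ and perturb the columns on the unit sphere so that every $k$ of them are independent. A small enough perturbation changes the estimates above by at most a factor of two. For large $r$, any set of the required size $\Omega(k\sqrt r)$ then spans $\mathbb R^k$ and has condition number at least $\sqrt r/(2k)$. Both examples also work with $k\to\infty$, for instance with $r=k^4$.

## F. Proof of Theorem 5

The matrix $H=(A^\top A-I)/\rho$ has zero diagonal. Write $H_{\mathcal S}$ for its principal submatrix on $\mathcal S$. Among all sets with $\|H_{\mathcal S}\|<1$, choose one that maximizes

$$f(\mathcal S)=2^{|\mathcal S|}\det(I+H_{\mathcal S})\det(I-H_{\mathcal S}),$$

where $f(\emptyset)=1$. Singletons are feasible and have $f=2$, so $\mathcal S\ne\emptyset$. Put $R_\pm=(I\pm H_{\mathcal S})^{-1}\succ0$ and $R=R_++R_-$.

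*Removing a column.* Deleting $i\in\mathcal S$ preserves feasibility. By Cramer's rule, it multiplies $f$ by $\frac12(R_+)_{ii}(R_-)_{ii}$. Hence $(R_+)_{ii}(R_-)_{ii}\le2$. Both factors are at least 1, because $I\pm H_{\mathcal S}$ are positive definite with unit diagonal. Their sum is therefore at most 3, and $\operatorname{tr}R\le3|\mathcal S|$.

*Adding a column.* For $j\notin\mathcal S$, put $b_j=A_{\mathcal S}^\top\alpha_j^\star/\rho$ and $q_\pm=b_j^\top R_\pm b_j\ge0$. The Schur complements of $I\pm H_{\mathcal S}$ in $I\pm H_{\mathcal S\cup\{j\}}$ are $1-q_\pm$. If $q_++q_-<1/2$, then adding $j$ would preserve feasibility and multiply $f$ by $2(1-q_+)(1-q_-)>1$. Hence $b_j^\top Rb_j\ge1/2$.

Summing over $j\notin\mathcal S$ and using $\|A_{\mathcal S}\|^2\le1+\rho\le2$, we obtain

$$\frac{M-|\mathcal S|}2\le\sum_{j\notin\mathcal S}b_j^\top Rb_j\le\frac{\|A_{\mathcal S}^\top A\|^2}{\rho^2}\operatorname{tr}R\le\frac{6\|A\|^2|\mathcal S|}{\rho^2}.$$

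Since $\|A\|\ge1>\rho$, this gives $M\le13\|A\|^2|\mathcal S|/\rho^2$. ∎
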